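# Fractional Belief Propagation Is Exact on Lifts with Fuss–Catalan Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fractional Belief Propagation (FBP) approximation to the permanent depends on a parameter $\gamma$, which enters as an adjustable coefficient in the entropy. We ask what this approximation computes exactly. Answers were known for $\gamma=-1$ (the Bethe approximation) and $\gamma=0$ (matrix scaling). We give one for every $\gamma\ge-1$: FBP is the growth rate of the mean permanent of graph covers whose edge weights follow the Fuss–Catalan law of variance $1+\gamma$. No other limiting law works, and no law works for $\gamma<-1$. If the permutations defining the cover are replaced by random unitary matrices, FBP gives the *typical* squared determinant, with an error logarithmic in the degree of the cover. This yields a variational formula for the Fuglede–Kadison determinant of a matrix with free R-diagonal entries. Non-negative blocks cannot do the same for $-1<\gamma\le-1/2$ or $\gamma>0$: if their row and column sums are bounded and they give the right mean permanent, that mean is not typical.

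**Keywords:** Permanent, Belief Propagation, Graph Covers, Random Determinants, Free Probability

## 1. Introduction

This work is motivated by a gap in the theory of Fractional Belief Propagation (FBP). Chertkov and Yedidia (2013) multiplied one entropy term of the Bethe free energy by an adjustable coefficient. They obtained a family $Z^{(\gamma)}(p)$ of tractable approximations to the permanent of a non-negative matrix $p$, running from Belief Propagation (BP) at $\gamma=-1$ to the Fermi Mean Field (MF) at $\gamma=1$. BP is exact on trees and, on average, on large graph covers. The fractional functional came with no corresponding model. We ask whether one exists, and what $\gamma$ measures in it. Three lines of work bear on this question.

The first concerns inequalities. Gurvits (2011) proved $Z^{(-1)}\le\operatorname{perm}$, and Anari and Rezaei (2019) proved $\operatorname{perm}\le Z^{(-1/2)}$. Hence the special value $\gamma_*$ at which FBP equals the permanent lies in $[-1,-1/2]$. Recent refinements include the sharp girth bounds of Dong and Jain (2026). These results compare the approximation with the permanent of the same matrix.

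The second concerns larger matrices built from $p$. Vontobel (2013) showed that $Z^{(-1)}$ is the growth rate of the mean permanent of graph covers. Huang, Kashyap and Vontobel (2024) obtained $Z^{(0)}$ from Kronecker products with constant matrices. Vontobel (2013, Section VIII) also refers to a combinatorial characterization of fractional Bethe entropies. We know of no earlier family of matrices whose permanents or determinants give $Z^{(\gamma)}$ for any other $\gamma$.

The third concerns random determinants. A permanent is the second moment of a determinant with independent entries (Godsil and Gutman, 1981). Barvinok (1999) and, recently, Han and Song (2026) compare this moment with the typical value. Mai and Speicher (2024) expressed the Fuglede–Kadison determinant of a matrix-valued semicircular element through capacity. For free circular entries their formula gives $Z^{(0)}$.

We extend the last two lines to all $\gamma\ge-1$. The main results are:

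- a finite-size formula for lifts with arbitrary edge weights (Theorem 3);
- the identification of FBP with Fuss–Catalan weights (Theorem 5);
- the uniqueness of these weights (Theorem 7);
- an obstruction which separates permanents from determinants (Theorem 8).

The results are structural. They do not give a faster algorithm for the permanent.

The paper is organized as follows. Section 2 defines lifts. Section 3 and Appendices A–C give the exact relations. Section 4 and Appendices D and E treat uniqueness and the special values of $\gamma$. Section 5 gives examples, and Section 6 concludes.

## 2. Technical Introduction

### 2.1 The Fractional Free Energy

Let $\mathcal G$ be a bipartite graph with $n$ row vertices, $n$ column vertices and edge set $\mathcal E$. We allow parallel edges and assume that $\mathcal G$ has a perfect matching. Let $\mathcal B$ be the polytope of non-negative $\beta\in\mathbb R^{\mathcal E}$ which sum to one at every vertex. For a non-negative matrix $p$ with $\operatorname{perm}(p)>0$, the graph $\mathcal G$ is the support of $p$.

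Put $\eta(x)=-x\log x$ and $s=1+\gamma$. The optimal FBP estimate and its normalized version are
$$
\log Z^{(\gamma)}(p)=\max_{\beta\in\mathcal B}\sum_{e}\big[\beta_e\log p_e+\eta(\beta_e)+\gamma\,\eta(1-\beta_e)\big],
\qquad
\hat Z^{(\gamma)}(p)=e^{-sn}Z^{(\gamma)}(p).
$$
Vontobel (2013) proved that $\sum_k[\eta(x_k)-\eta(1-x_k)]$ is concave on the probability simplex. The objective is therefore concave for $\gamma\ge-1$, and strictly concave for $\gamma>-1$.

### 2.2 Lifts

Fix a degree $M\ge1$. Write $L=\log(M+1)$ and $(M)_k=M!/(M-k)!$.

**Definition 1 (Spectrum and profile).** A *spectrum* is a vector $w\in(0,\infty)^M$. Its $k$-th elementary symmetric polynomial is denoted $m_k(w)$. The *profile* of a probability measure $\mu$ on $(0,\infty)$ with $\int|\log w|\,d\mu<\infty$ is
$$
h_\mu(x)=\inf_{t>0}\Big\{\int\log(1+tw)\,d\mu(w)-x\log t\Big\},\qquad 0\le x\le1 .
$$
The profile $h_w$ of a spectrum is that of its empirical law.

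Profiles are concave and continuous, with $h_\mu(0)=0$ and $h_\mu(1)=\int\log w\,d\mu$. Multiplying a spectrum by $c$ adds $x\log c$ to its profile. The all-ones spectrum has profile $\eta(x)+\eta(1-x)$.

A non-negative $M\times M$ matrix $W$ with positive permanent also has a spectrum. By the real-rootedness theorem of Heilmann and Lieb (1972), there is a $w$ such that, for every $k$, the $k\times k$ subpermanents of $W$ sum to $m_k(w)$. The spectrum of a diagonal matrix is its diagonal.

**Definition 2 (Lifts).** Assign to each edge $e=(i,j)$ a non-negative matrix $W_e$ with spectrum $w_e$. The *permutation lift* and the *unitary lift* are the $nM\times nM$ matrices
$$
Y=\sum_{e=(i,j)}E_{ij}\otimes P_eW_eP_e',
\qquad
X=\sum_{e=(i,j)}E_{ij}\otimes U_e\operatorname{diag}(w_e)^{1/2}U_e' .
$$
Here $E_{ij}$ is a matrix unit, $P_e,P'_e$ are uniform permutation matrices, and $U_e,U'_e$ are Haar unitary matrices, all independent.

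For diagonal $W_e$, the matrix $Y$ describes a random $M$-fold cover of $\mathcal G$. The $M$ copies of $e$ carry the weights $w_e$ in random order.

## 3. Lifts and Exact Relations

### 3.1 Arbitrary Weights

For profiles $h=(h_e)$ define
$$
\Phi(h)=\max_{\beta\in\mathcal B}\sum_e\big[h_e(\beta_e)-2\eta(1-\beta_e)\big].\tag{1}
$$

**Theorem 3 (Free energy of a lift).** *The two lifts have a common mean, $\mathcal Z_M:=\mathbb E\operatorname{perm}Y=\mathbb E|\det X|^2$. With $h_e=h_{w_e}$ and an absolute constant $C$,*
$$
\big|\log\mathcal Z_M-M\Phi(h)\big|\le C|\mathcal E|L,\tag{2}
$$
$$
\mathbb E\,\big|\log|\det X|^2-M\Phi(h)\big|\le C|\mathcal E|L.\tag{3}
$$

The proof is given in Appendices A and B. The constant does not depend on the spectra, however ill-conditioned they are.

### 3.2 Fuss–Catalan Weights

For every real $s\ge0$, the numbers $\frac1{sk+1}\binom{(s+1)k}{k}$ are the moments of a compactly supported probability measure $\mu_s$ on $[0,\infty)$ (Młotkowski, 2010; Banica et al., 2011). This is the *Fuss–Catalan law*. It has mean $1$ and variance $s$. The generating function identity for these moments, continued analytically, says that $y(t)=\int(1+tw)^{-1}d\mu_s(w)$ satisfies
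$$
y+t\,y^{1+s}=1,\qquad t>0.\tag{4}
$$

**Proposition 4 (Fuss–Catalan profile).** *The profile of $\mu_s$ is*
$$
h^{(\gamma)}(x)=\eta(x)+(1+s)\,\eta(1-x)-sx .
$$
*Let $q$ be the quantile function of $\mu_s$, and let $w^{(\gamma)}=(q(l/M))_{l=1}^M$. Then $0\le h_{w^{(\gamma)}}-h^{(\gamma)}\le C_\gamma L/M$.*

**Proof.** By (4), $\mu_s([0,a])\le2y(1/a)\le2a^{1/(1+s)}$. Hence $q(u)\ge(u/2)^{1+s}$, and $\log w$ is integrable.

For $0<x<1$, the infimum in Definition 1 is attained where $1-y(t)=x$. By (4), this is at
$$
t=x(1-x)^{-1-s}.\tag{5}
$$
The derivative of the profile is $-\log t$. Integrating from $0$ gives $h^{(\gamma)}$.

The function $f(u)=\log(1+tq(u))$ is non-decreasing, and $f(1)-f(u)\le\log(q(1)/q(u))$. Comparing its Riemann sum with its integral gives, uniformly in $t$,
$$
0\le\frac1M\sum_{l=1}^Mf(l/M)-\int_0^1f\le\int_0^{1/M}\log\frac{q(1)}{q(u)}\,du.\tag{6}
$$
The last integral is at most $C_\gamma L/M$. ∎

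With $h_e(x)=h^{(\gamma)}(x)+x\log p_e$, Eq. (1) becomes $\Phi=\log\hat Z^{(\gamma)}(p)$. Theorem 3 and Proposition 4 thus answer our question.

**Theorem 5 (What FBP computes).** *Let $\gamma\ge-1$ and $W_e=p_e\operatorname{diag}(w^{(\gamma)})$. For all $n$, $p$ and $M$,*
$$
\big|\log\mathbb E\operatorname{perm}Y-M\log\hat Z^{(\gamma)}(p)\big|\le C_\gamma|\mathcal E|L,
$$
$$
\mathbb E\,\big|\log|\det X|^2-M\log\hat Z^{(\gamma)}(p)\big|\le C_\gamma|\mathcal E|L.
$$

So $1+\gamma$ is the variance of a multiplicative disorder on the edges, and BP is the case without disorder.

The fractional beliefs also acquire a meaning. Draw a weighted cover together with a perfect matching, with probability proportional to the weight of the matching. For $\gamma>-1$, the fraction of the copies of $e$ used by the matching converges in probability to the optimal $\beta_e$. This follows from Eq. (9) in Appendix A and strict concavity.

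### 3.3 The Free Limit

An element of a tracial $W^*$-probability space with trace $\tau$ is *R-diagonal* if it is distributed as $uau'$, where $a\ge0$, the elements $u,u'$ are Haar unitaries, and the three are $*$-free.

**Corollary 6 (Fuglede–Kadison determinant).** *Let $\mathbf x_e$ be $*$-free R-diagonal elements, and suppose that the law $\nu_e$ of $\mathbf x_e^*\mathbf x_e$ satisfies $\int|\log w|\,d\nu_e<\infty$. Then $\mathbf x=\sum_{e=(i,j)}E_{ij}\otimes\mathbf x_e$ satisfies*
$$
(\operatorname{Tr}\otimes\tau)\log(\mathbf x^*\mathbf x)=\Phi\big((h_{\nu_e})_e\big).
$$
*If each $\mathbf x_e^*\mathbf x_e/p_e$ has law $\mu_{1+\gamma}$, the right side equals $\log\hat Z^{(\gamma)}(p)$.*

The proof is given in Appendix C. For integer $s$, the law $\mu_s$ is that of $\mathbf c^*\mathbf c$, where $\mathbf c$ is a product of $s$ free circular elements. The three integer points of $[-1,1]$ then read as follows.

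- At $\gamma=-1$ the entries are Haar unitaries. The left side is a log-determinant on the universal cover, whose link with matching entropy is known (see Csikvári, 2017).
- At $\gamma=0$ the entries are circular, and the formula is a case of the Mai–Speicher theorem.
- At $\gamma=1$ the Fermi MF is exact for entries which are products of two free circular elements.

## 4. Uniqueness and Special Values of $\gamma$

### 4.1 The Weights Are Forced

**Theorem 7 (Uniqueness).** *Let $\gamma$ be real, and let $w^{(M)}$ be a spectrum for each $M$. Give edge $e$ the spectrum $p_ew^{(M)}$. Suppose that $\mathcal Z_M^{1/M}\to\hat Z^{(\gamma)}(p)$ for all positive matrices $p$ of size at most $3$. Then $\gamma\ge-1$, the profiles of $w^{(M)}$ converge uniformly to $h^{(\gamma)}$, and the empirical laws converge weakly to $\mu_{1+\gamma}$.*

The proof is given in Appendix D. The theorem covers all non-negative blocks, since their mean permanent depends only on their spectrum.

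### 4.2 Permanents versus Determinants

Theorem 5 describes the typical determinant but only the mean permanent. At two values of $\gamma$ there are non-negative blocks for which the mean is also typical.

- At $\gamma=-1$ take $W_e=p_eI$. Every cover satisfies $\operatorname{perm}Y\ge Z^{(-1)}(Y)\ge Z^{(-1)}(p)^M$, by Gurvits's inequality and by lifting the optimal $\beta$. Markov's inequality bounds the upper tail.
- At $\gamma=0$ take $W_e=p_eJ_M/M$, where $J_M$ is the all-ones matrix. Then $Y$ is deterministic.

One might expect blocks intermediate between these two to handle the other values of $\gamma$. The next theorem rules this out for every value in $(-1,-1/2]$, the range of $\gamma_*$ beyond BP, and also for the MF.

**Theorem 8 (Non-negative blocks fail).** *Let*
$$
\gamma\in(-1,-\tfrac8{19})\cup(-\tfrac19,0)\cup(0,\infty).
$$
*Let $W^{(M)}$ be non-negative $M\times M$ matrices with uniformly bounded row and column sums, and put $W_e=p_eW^{(M)}$. Suppose that $(\mathbb E\operatorname{perm}Y)^{1/M}\to\hat Z^{(\gamma)}(p)$ for all $p$. Then there are $n$ and $c>0$ such that, for $p=J_n$ and along a subsequence of $M$,*
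$$
\mathbb P\big(\operatorname{perm}Y\le e^{-cM}\hat Z^{(\gamma)}(J_n)^M\big)\to1 .
$$

The proof is given in Appendix E. It does not settle the interval $[-8/19,-1/9]$.

## 5. Examples

### 5.1 Two-by-Two Blocks

Take $\gamma=-1$ and $p=J_2$. Then $Z^{(-1)}=1$, while each of the $M+1$ terms in Eq. (8) below equals $1$. For a block-diagonal matrix made of such blocks, the left side of (2) is exactly $|\mathcal E|L/8$. The order of the error in (2) therefore cannot be improved in general.

### 5.2 Eigenvalues

Add to $\mathcal G$ one edge $(i,i)$ for each $i$, with constant spectrum $r^2$. Let $\Phi_r$ be the maximum (1) for the enlarged graph, and let $\alpha_i$ be the optimal beliefs of the new edges. The function $\Phi_r$ is convex and non-decreasing in $\log r$. Its slope is $2\sum_i\alpha_i$, which tends to $2n$ as $r\to\infty$. Hence $\nu=(4\pi n)^{-1}\nabla^2\Phi_{|z|}$ is a probability measure on $\mathbb C$, and $\nu(|z|\le r)=\frac1n\sum_i\alpha_i$ for almost every $r$.

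**Corollary 9 (Beliefs count eigenvalues).** *For $f\in C_c^2(\mathbb C)$, the eigenvalues $z_l$ of the unitary lift satisfy*
$$
\mathbb E\,\Big|\frac1{nM}\sum_lf(z_l)-\int f\,d\nu\Big|\le C\,\frac{|\mathcal E|}{n}\,\frac LM\,\|\nabla^2f\|_{L^1}.
$$

**Proof.** Let $D$ be block diagonal with independent Haar blocks. Since $D^{-1}X$ is distributed as $X$, the variable $|\det(X-z)|$ is distributed as $|\det(X-zD)|$. The matrix $X-zD$ is a unitary lift of the enlarged graph with $r=|z|$. Apply (3) under the integral in
$$
\sum_lf(z_l)=\frac1{4\pi}\int\nabla^2f(z)\,\log|\det(X-z)|^2\,d^2z.\qquad∎
$$

A single edge gives the single ring model (Guionnet et al., 2011; Bao et al., 2019). For graphs of bounded degree the bound is uniform in $n$.

For instance, let $p$ be a $0$–$1$ matrix with $d\ge2$ ones in every row and column, and use the Fuss–Catalan profile. The beliefs $\alpha_i=\alpha$ and $\beta_e=(1-\alpha)/d$ are stationary, and hence optimal, when
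$$
r^2=d\alpha\Big(1-\frac{1-\alpha}{d}\Big)^{\gamma}.\tag{7}
$$
Thus the limiting fraction of eigenvalues in the disc of radius $r$ is $\alpha$. This is the oriented Kesten–McKay law at $\gamma=-1$ and the circular law at $\gamma=0$.

## 6. Conclusions and Path Forward

The fractional free energy is the exact free energy of a disordered model. In summary:

- FBP gives the mean permanent of weighted covers and the typical determinant of unitary lifts.
- The limiting law of the weights must be Fuss–Catalan with variance $1+\gamma$, so the family ends at BP.
- For $-1<\gamma\le-1/2$, non-negative blocks with bounded sums cannot make this mean typical.

We leave the following problems open:

- Settle Theorem 8 on $[-8/19,-1/9]$, and remove its boundedness assumption.
- Decide whether $|\mathcal E|$ can be replaced by $n$ in (3).
- Find the disorder, if any, behind fractional BP for other graphical models.

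## Appendix A. The Mean of a Lift

Expand $\operatorname{perm}Y$ according to the edge $e$ that serves each row and column. A term is indexed by sets $S_e,T_e\subseteq\{1,\dots,M\}$ with $|S_e|=|T_e|=K_e$. The $S_e$ form a partition at each row vertex, and the $T_e$ form a partition at each column vertex. The term is the product over $e$ of the $(S_e,T_e)$ subpermanents of the blocks. By symmetry, each factor has mean $m_{K_e}(w_e)/\binom M{K_e}^2$.

The same expansion holds for $\det X$, with minors and signs. Distinct minors of a block are orthogonal in $L^2$, because its law is invariant under diagonal unitary matrices on both sides. By Cauchy–Binet and symmetry, a $k\times k$ minor has second moment $m_k(w_e)/\binom Mk^2$.

For given sizes $K$ there are $M!^{2n}/\prod_eK_e!^2$ choices of the sets. Both means therefore equal
$$
\mathcal Z_M=\sum_{K\in M\mathcal B\cap\mathbb Z^{\mathcal E}}\phi(K)\prod_em_{K_e}(w_e),
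\qquad
\phi(K)=\frac{M!^{2n}}{\prod_e(M)_{K_e}^2}.\tag{8}
$$

Extend $\ell_e(k)=\log m_k(w_e)$ and $\lambda(k)=\log\big((M)_k/M^k\big)$ to $[0,M]$ by linear interpolation. By Newton's inequalities $\ell_e$ is concave, so
$$
\ell_e(Mx)=\inf_{t>0}\max_k\big[\ell_e(k)+(k-Mx)\log t\big].
$$
The sum $\sum_km_k(w_e)t^k$ is within a factor $M+1$ of its largest term. Hence $0\le Mh_e(x)-\ell_e(Mx)\le L$.

Next, $\eta(1-x)-x=\int_0^x\log(1-u)\,du$. The difference $\lambda(Mx)-M[\eta(1-x)-x]$ is therefore non-decreasing. It runs from $0$ to $\log(M!\,e^M/M^M)\le1+\frac12\log M$.

Since $\sum_e\beta_e=n\le|\mathcal E|$, every $\beta\in\mathcal B$ satisfies
$$
2n\lambda(M)+\sum_e\big[\ell_e(M\beta_e)-2\lambda(M\beta_e)\big]
=M\sum_e\big[h_e(\beta_e)-2\eta(1-\beta_e)\big]+O(|\mathcal E|L).\tag{9}
$$
When $K=M\beta$ is integral, the left side is the logarithm of the corresponding term of (8).

The left side is affine on the intersection of $M\mathcal B$ with each unit lattice cube. These intersections have integral vertices, because the incidence matrix of a bipartite graph is totally unimodular. Its maximum is thus attained at an integral $K$. Finally, (8) has at most $(M+1)^{|\mathcal E|}$ terms. This proves (2). ∎

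## Appendix B. The Typical Determinant

We use the following theorem of Dedieu and Shub (2003). Let $B$ be an invertible complex $M\times M$ matrix and let $U$ be Haar unitary. Order the eigenvalues $z_l$ of $UB$ by decreasing modulus. Let $V$ consist of the first $k$ columns of a Haar unitary matrix. Then
$$
\mathbb E\sum_{l\le k}\log|z_l|^2\ge\mathbb E\log\det(V^*B^*BV).\tag{10}
$$

### B.1 One Unitary Matrix

**Lemma 10.** *Let $f(U)=|\det(A+A_1UA_2)|^2$, where $U$ is Haar unitary of size $M$ and $A,A_1,A_2$ are fixed matrices of compatible sizes. Then $\mathbb E\log f\ge\log\mathbb Ef-\delta$, with $\delta=1+2L$.*

**Proof.** First let $f=|\det(I+UB)|^2$, with $B=\operatorname{diag}(w)^{1/2}$ for a spectrum $w$. Expanding in principal minors and using their orthogonality gives the known formula (see Fyodorov and Khoruzhenko, 2007)
$$
\mathbb Ef=\sum_{k=0}^M m_k(w)\Big/\binom Mk.\tag{11}
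$$

Replace $U$ by $e^{i\theta}U$ and average over $\theta$. Jensen's formula gives $\mathbb E\log f=\mathbb E\sum_l\log^+|z_l|^2$. By (10) and Cauchy–Binet, for every $k$,
$$
\mathbb E\log f\ge\mathbb E\log\sum_{|S|=k}w^S|\det V_S|^2
\ge\log m_k(w)+\mathbb E\log|\det V_{S_0}|^2 .
$$
Here $w^S=\prod_{l\in S}w_l$, the matrix $V_S$ consists of the rows in $S$, and $S_0$ is any fixed $k$-set. The second inequality is concavity of the logarithm with weights $w^S/m_k(w)$, together with the fact that all $V_S$ have the same law.

Write $V=G(G^*G)^{-1/2}$, where $G$ is an $M\times k$ standard complex Gaussian matrix. Then
$$
|\det V_{S_0}|^2=|\det G_{S_0}|^2/\det(G^*G).
$$
The numerator is a product of Gamma variables $\Gamma_j$ of shapes $j=1,\dots,k$, and $\mathbb E\log\Gamma_j\ge\log j-1/j$. The denominator has mean $(M)_k$. Hence
$$
\mathbb E\log|\det V_{S_0}|^2\ge-\log\binom Mk-1-L .
$$
Choosing $k$ to maximize the term in (11) proves this case.

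The inequality passes to limits of the fixed matrices. Indeed, $\mathbb Ef$ is continuous in them, and $\mathbb E\log f$ is upper semicontinuous by Fatou's lemma. It therefore holds for diagonal $B\ge0$, and for every $B$ by the singular value decomposition. For invertible $A$ we have
$$
\det(A+A_1UA_2)=\det A\,\det(I+UA_2A^{-1}A_1).
$$
Singular $A$ follows by another limit. ∎

### B.2 All Unitary Matrices

We average one matrix at a time, in the manner of Barvinok (1999). List the unitary matrices in $X$ as $U_1,\dots,U_{2|\mathcal E|}$. As a function of any one of them, $f=|\det X|^2$ has the form in Lemma 10. Let $f_j$ be the average of $f$ over $U_1,\dots,U_j$.

Fix the later matrices, with $f_j>0$, and put $\bar f=\mathbb E_{U_j}f$. Let $\tilde{\mathbb E}$ denote the average over $U_1,\dots,U_{j-1}$ with density $\bar f/f_j$. Then
$$
\mathbb E_{U_j}\log\frac{f_{j-1}}{f_j}
=\mathbb E_{U_j}\log\tilde{\mathbb E}\,\frac f{\bar f}
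\ge\tilde{\mathbb E}\,\mathbb E_{U_j}\log\frac f{\bar f}\ge-\delta .
$$
Summing over $j$ shows that $\xi=\log(f/\mathcal Z_M)$ has $\mathbb E\xi\ge-2|\mathcal E|\delta$. Also $\mathbb E\xi^+\le\mathbb Ee^\xi=1$. Thus $\mathbb E|\xi|\le2+2|\mathcal E|\delta$, and (3) follows from (2). ∎

## Appendix C. The Free Limit

Let $w_e$ consist of the quantiles of $\nu_e$ at the points $l/M$. Estimate (6) applies to $\nu_e$ as well, so $h_{w_e}\to h_{\nu_e}$ uniformly. The lifts $X$ are uniformly bounded in norm. By asymptotic freeness (Voiculescu, 1991), their expected $*$-moments converge to those of $\mathbf x$. Hence, for $\epsilon>0$,
$$
F(\epsilon):=(\operatorname{Tr}\otimes\tau)\log(\epsilon^2+\mathbf x^*\mathbf x)
=\lim_{M\to\infty}\frac1M\,\mathbb E\log\det(\epsilon^2+X^*X).
$$
By (3), $F(\epsilon)\ge\Phi$.

For the reverse bound, add a new edge with constant spectrum $\epsilon$ for each of the $n^2$ pairs $(i,j)$. Let $X'$ be the unitary lift of the new edges. Distinct minors of $X'$ are orthogonal, so
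$$
\mathbb E|\det(X+X')|^2=\sum_{|S|=|T|}\mathbb E|\det X_{S^c,T^c}|^2\;\mathbb E|\det X'_{S,T}|^2 .
$$
Expand the last factor as in Appendix A and keep one term, with sizes $k_{ij}$. Since $\epsilon^k\binom Mk\le(1+\epsilon)^M$,
$$
\mathbb E|\det X'_{S,T}|^2\ge\epsilon^{|S|}\prod_{i,j}\binom M{k_{ij}}^{-1}\ge\epsilon^{2|S|}(1+\epsilon)^{-Mn^2}.
$$
On the other hand, $\det(\epsilon^2+X^*X)=\sum_{|S|=|T|}\epsilon^{2|S|}|\det X_{S^c,T^c}|^2$.

Jensen's inequality and (2) now give $F(\epsilon)\le n^2\epsilon+\Phi^\epsilon$, where $\Phi^\epsilon$ is the maximum (1) for the enlarged graph. Each new edge contributes $\eta(\beta_e)-\eta(1-\beta_e)+\beta_e\log\epsilon$. Its optimal belief therefore tends to $0$ with $\epsilon$, and $\Phi^\epsilon\to\Phi$ by compactness. Monotone convergence of $F(\epsilon)$ proves Corollary 6. ∎

## Appendix D. Uniqueness of the Weights

Let $h_M$ be the profile of $w^{(M)}$. The hypothesis for $n=1$ gives $h_M(1)\to-s$.

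At the minimizing $t$ in Definition 1, $x$ is the average of the numbers $\pi_l=tw_l/(1+tw_l)$. Moreover, $-1/h_M''(x)$ is the average of $\pi_l(1-\pi_l)$, which is at most $x(1-x)$. Hence $h_M(x)-\eta(x)-\eta(1-x)$ is concave, and in particular it is at least $xh_M(1)$. By (2), this implies $Z^{(\gamma)}(J_3)\ge Z^{(-1)}(J_3)$.

That inequality is false for $\gamma<-1$. A permutation matrix has objective value $0$, whereas $\log Z^{(-1)}(J_3)\ge\log(64/27)$. At every other $\beta$, the objective is strictly below the Bethe objective. Thus $\gamma\ge-1$.

The function $H_M(\beta)=\sum_e[h_M(\beta_e)-2\eta(1-\beta_e)]$ is concave on $\mathcal B$, by the concavity just proved and Vontobel's theorem. Consequently
$$
H_M(\beta)=\inf_\theta\Big\{\max_{\beta'\in\mathcal B}\big[H_M(\beta')+\theta\cdot\beta'\big]-\theta\cdot\beta\Big\},
$$
where $\theta$ ranges over matrices with zero row and column sums.

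Let $n\le3$ and let $\beta$ have positive entries. The expression in braces is convex in $\theta$. By (2) and the hypothesis with $p_e=e^{\theta_e}$, it converges pointwise, hence locally uniformly, to the same expression formed with $h^{(\gamma)}$. The limit tends to infinity with $|\theta|$, so the infima converge too. With $g_M=h_M-h^{(\gamma)}$, this says that $\sum_eg_M(\beta_e)\to0$.

Circulant $\beta$ of sizes $2$ and $3$ give, for $a,b>0$ with $a+b<1$,
$$
g_M(a)+g_M(1-a)\to0,\qquad g_M(a)+g_M(b)+g_M(1-a-b)\to0 .
$$
Hence $g_M(a)+g_M(b)-g_M(a+b)\to0$, and so $g_M(k/N)-kg_M(1/N)\to0$ for $0<k<N$. The first relation with $a=1/N$ then gives $g_M(1/N)\to0$. Thus $h_M\to h^{(\gamma)}$ at every rational point of $[0,1]$. The convergence is uniform, because the $h_M$ are concave and the limit is continuous.

Finally, $\frac1M\sum_l\log(1+tw_l)=\max_x[h_M(x)+x\log t]$ converges for every $t>0$. By convexity, so does its derivative in $\log t$. The Stieltjes transforms of the empirical laws therefore converge to that of $\mu_s$ on the negative half-line, which gives weak convergence. ∎

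## Appendix E. Non-Negative Blocks

Write $W=W^{(M)}$, and let $D$ bound its row and column sums. Regard $W$ as a weighted bipartite graph. Give a matching $N$ the weight $\prod_{vv'\in N}tW_{vv'}$. Let $\Xi$ be the total weight, and let $\Xi_A$ be the total weight after deleting the vertices in $A$. For a matching drawn in proportion to its weight, $y_v(t)=\Xi_v/\Xi$ is the probability that $v$ is unmatched.

By Theorem 7, the profile of $W$ converges uniformly to $h^{(\gamma)}$. The average $\bar y(t)$ of $y_v(t)$ over rows, or over columns, converges to $y(t)$. For $n\ge2$ let $t_n$ be given by (5) with $x=1/n$, so that $y(t_n)=1-1/n$.

We use two results of Heilmann and Lieb (1972).

**(HL1)** If each unmatched vertex $v$ receives an extra factor $\zeta_v$ with $\operatorname{Re}\zeta_v>0$, the total weight is nonzero.

**(HL2)** In any weighted bipartite graph, for a row $v$ and a column $v'$,
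$$
\Xi\,\Xi_{vv'}-\Xi_v\Xi_{v'}=\sum_P\Xi_P^2\prod_{e\in P}tW_e ,
$$
where $P$ ranges over the paths from $v$ to $v'$.

From (HL1) we deduce that the number of unmatched vertices in a set $R$ of rows is distributed as a sum of independent Bernoulli variables. Put $\zeta_v=\zeta$ on $R$ and $\zeta_v=1$ elsewhere. Multiplying all row factors by $\omega$ and all column factors by $\omega^{-1}$ does not change the total weight. The choice $\omega=e^{-i\arg(\zeta)/2}$ shows that all zeros in $\zeta$ lie in $(-\infty,0]$, which proves the claim.

Section E.1 shows that the conclusion of Theorem 8 holds unless
$$
\frac1M\sum_v|y_v(t_n)-y(t_n)|\to0\quad\text{for every }n\ge2,\tag{12}
$$
where $v$ ranges over rows and columns. Section E.2 shows that (12) is impossible for the stated $\gamma$.

### E.1 Irregular Blocks

The argument is a planting argument, as in Achlioptas and Coja-Oghlan (2008). Suppose that (12) fails for some $n$, say on the rows. Put $t=t_n$ and $p=J_n$. Along a subsequence, the set $R$ of rows with $y_v>\bar y$ satisfies $\sum_{v\in R}(y_v-\bar y)\ge\epsilon M$ for a fixed $\epsilon>0$.

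Draw $n^2$ independent matchings $N_e$ of $W$, with sizes $K_e$, and move them by the permutations defining $Y$. Let $\mathcal T$ be the event that together they form a perfect matching of the lift. Then
$$
\operatorname{perm}Y=t^{-nM}\,\Xi^{n^2}\;\mathbb P(\mathcal T\mid\text{permutations}).\tag{13}
$$
Moreover, $\mathbb P(\mathcal T\mid N)=\phi(K)$ if $K\in M\mathcal B$, and it is zero otherwise.

*Step 1: rare events remain rare.* Given $\mathcal T$, the law of $K$ is proportional to the terms of (8). The FBP optimum for $J_n$ is unique and equals $J_n/n$. By (9), for every $\kappa>0$, the event $\max_e|K_e/M-1/n|>\kappa$ has exponentially small conditional probability.

Averaging (13) and using the optimality of $t_n$ in Definition 1 gives
$$
\log\mathbb P(\mathcal T)=-2Mn^2\eta(1-1/n)+o(M).
$$
By Appendix A, $\log\phi(K)=-2M\sum_e\eta(1-K_e/M)+o(M)$. Hence $\phi(K)/\mathbb P(\mathcal T)\le e^{O(\kappa)M+o(M)}$ whenever $\max_e|K_e/M-1/n|\le\kappa$. Taking $\kappa$ small, we see that an exponentially unlikely event depending only on $N$ remains exponentially unlikely given $\mathcal T$.

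*Step 2: conditioning changes the permutations.* For $j=1,2$, let $S_j$ be the set of rows matched by $N_{(1,j)}$. Put $r=|R|/M$ and $\beta_j=|S_j|/M$. The variable
$$
c_j=|S_j\cap R|/M-\beta_jr
$$
has mean at most $-\epsilon$. By the Bernoulli representation and Hoeffding's inequality, $c_j\le-\epsilon/2$ except with exponentially small probability. By Step 1, this also holds given $\mathcal T$.

Let $S_j'$ and $R_j'$ be the images of $S_j$ and $R$ under the row permutation of block $(1,j)$. Condition on $\mathcal T$, on $N$, and on $S_1',S_2'$, which are disjoint. The sets $R_1',R_2'$ are then independent. Each is uniform subject to its size and the size of its intersection with $S_j'$. Row $v$ belongs to $R_j'$ with probability
$$
r+\frac{c_j}{\beta_j(1-\beta_j)}\big(\mathbf 1_{S_j'}(v)-\beta_j\big).
$$
When $c_1,c_2\le-\epsilon/2$, the conditional mean of $|R_1'\cap R_2'|/M$ is therefore
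$$
r^2-\frac{c_1c_2}{(1-\beta_1)(1-\beta_2)}\le r^2-\frac{\epsilon^2}4 .
$$
Without conditioning, the mean is $r^2$. In both cases the overlap is exponentially concentrated, by Hoeffding's inequality for sampling without replacement, applied to $R_1'$ and then to $R_2'$.

*Step 3: conclusion.* The event $\mathcal A=\{|R_1'\cap R_2'|/M\ge r^2-\epsilon^2/8\}$ depends only on the permutations. By Step 2, $\mathbb P(\mathcal A)\to1$, while $\mathbb P(\mathcal A\mid\mathcal T)\le e^{-2cM}$ for some $c>0$. By (13),
$$
\mathbb E[\mathbf 1_{\mathcal A}\operatorname{perm}Y]=\mathcal Z_M\,\mathbb P(\mathcal A\mid\mathcal T)\le e^{-2cM+o(M)}\hat Z^{(\gamma)}(J_n)^M .
$$
Markov's inequality gives the conclusion of Theorem 8.

### E.2 Regular Blocks

Assume (12). Put $g=-\gamma$, so that $g<1$. Take $t=t_n$ with $n$ so large that $tD\le1/16$. Constants below depend only on $D$.

Let $\rho_{vv'}=tW_{vv'}\Xi_{vv'}/\Xi$ be the probability that the edge $vv'$ is used. Apply (HL2) to the graph with this edge removed; the resulting inequality is the one used by Csikvári (2016). That graph has total weight $(1-\rho_{vv'})\Xi$, and its paths from $v$ to $v'$ have at least three edges. Since $\Xi_P\le\Xi$,
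$$
\rho_{vv'}(1-\rho_{vv'})=W_{vv'}\big(t\,y_vy_{v'}+\epsilon_{vv'}\big),
\qquad
0\le\epsilon_{vv'}\le t\sum_{k\ge3}(tD)^k .
$$
As $\rho_{vv'}\le1/16$, we can invert the left side using
$$
b(z)=\tfrac12\big(1-\sqrt{1-4z}\big)=z+z^2+2z^3+5z^4+\cdots .
$$

Put $x=1/n$ and $u=t\,y(t)^2=x(1-x)^g$. For a row $v$ define
$$
\Delta_v(t)=|y_v-y(t)|+\sum_{v'}W_{vv'}|y_{v'}-y(t)|.
$$
The identity $1-y_v=\sum_{v'}\rho_{vv'}$ now gives
$$
-C\Delta_v\le x-\sum_{v'}b(uW_{vv'})\le C\Delta_v+Cu^4.\tag{14}
$$

By (12) and the bound on column sums, the average over rows of $\sum_n2^{-n}\Delta_v(t_n)$ tends to zero. We can thus choose rows $v_M$ with $\Delta_{v_M}(t_n)\to0$ for every $n$. Pass to a subsequence on which the power sums $\sum_{v'}W_{v_Mv'}^k$ converge to limits $\sigma_k$, for $k\le4$. For all large $n$, Eq. (14) becomes
$$
-Cu^5\le x-\big(\sigma_1u+\sigma_2u^2+2\sigma_3u^3+5\sigma_4u^4\big)\le Cu^4 .
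$$

Lagrange inversion of $u=x(1-x)^g$ gives
$$
x=u+gu^2+\frac{g(3g+1)}2u^3+\frac{g(2g+1)(4g+1)}3u^4+O(u^5).
$$
Letting $n\to\infty$ and comparing coefficients, we find
$$
\sigma_1=1,\qquad\sigma_2=g,\qquad\sigma_3=\frac{g(3g+1)}4,\qquad\sigma_4\le\frac{g(2g+1)(4g+1)}{15}.
$$

These are limits of power sums of non-negative numbers, which imposes three constraints.

First, $\sigma_2\ge0$. This excludes $\gamma>0$.

Second, $\sigma_3^2\le\sigma_2^3$. For $0<g<1$ this reads $(9g-1)(1-g)\ge0$, which excludes $-1/9<\gamma<0$.

Third, let $a_k$ be the limit of $k!$ times the $k$-th elementary symmetric polynomial of the entries of row $v_M$. Newton's identities give
$$
a_2=1-g,\qquad a_3=1-3\sigma_2+2\sigma_3=\tfrac12(1-g)(2-3g),
$$
$$
a_4=1-6\sigma_2+3\sigma_2^2+8\sigma_3-6\sigma_4\ge\tfrac15(1-g)(5-17g+16g^2).
$$
Newton's inequality $a_3^2\ge a_2a_4$ then implies $g(8-19g)\ge0$. This excludes $-1<\gamma<-8/19$.

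Hence (12) fails for every $\gamma$ in the statement, and Section E.1 proves Theorem 8. ∎
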